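# Ghost Variables in Differential-Algebraic Programs: Semialgebraic Path Lifting Is Decidable for Continuous Lifts and Undecidable for $C^1$ Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial refinement in *differential-algebraic refinement logic* (dARL) asks whether hidden variables can complete every trajectory of one system to a trajectory of another. This paper studies the case where the visible trajectory is an arbitrary curve in a semialgebraic set and the hidden variables obey a pointwise semialgebraic constraint. If the hidden variables only have to be continuous, both trajectory quantifiers can be eliminated effectively, without rank, convexity or compactness assumptions. This decides the path lifting property of continuous semialgebraic maps. It gives the weakest premise under which a constrained hidden derivative can be added to every host program. It also completely axiomatizes refinement between continuous programs whose constraints mention only derivatives and constants. If the hidden variables must be $C^1$, the problem is undecidable, already for one polynomial equation without derivatives.

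**Keywords:** differential dynamic logic · differential-algebraic equations · refinement · ghost variables · path lifting

## 1 Introduction

Models of cyber-physical systems contain many variables that a specification does not observe, such as constraint forces, branch currents and actuator inputs. Simplifying a model means removing such variables. Proving a property often means adding new ones, called *ghosts*. For ordinary differential equations, linear ghosts are central to the complete axiomatization of invariants in differential dynamic logic [15].

Hellwig, Qian and Platzer [9] introduced dARL to compare *differential-algebraic programs* (DAPs) along $C^1$ traces while hiding some of their variables. Their two ghost axioms both require a nonvanishing determinant, and their completeness theorem concerns index reductions, where nothing is hidden. This leaves a basic question: *when can a constraint on hidden variables be solved along every trajectory of the visible ones?*

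Real quantifier elimination answers the question for one instant. It does not answer it for trajectories, because solutions may have to jump at singularities. Nor does it suffice to test semialgebraic trajectories, since every counterexample may have to oscillate infinitely often (Example 2).

**Contributions.** We answer the question for pointwise semialgebraic constraints, with the visible trajectory ranging over all curves in a semialgebraic set.

First, for *continuous* hidden variables, the statement that every visible curve admits a hidden one is equivalent to a computable formula of real arithmetic (Theorem 1). This decides the path lifting property of continuous semialgebraic maps and the $\forall\exists$ theory of the ring $C[0,1]$.

Second, the computed formula gives a ghost axiom for dARL whose premise cannot be weakened uniformly in the host program (Theorem 2). It also gives a complete axiomatization of refinement between DAPs that constrain only derivatives (Theorem 3).

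Third, for $C^1$ hidden variables the question is undecidable (Theorem 4). Hence no sound effective calculus proves all valid partial refinements, even between programs whose constraints contain no derivative.

## 2 Differential-Algebraic Refinement Logic

This section recalls the continuous fragment of dARL [9].

### 2.1 Syntax

Formulas of *real arithmetic* are first-order formulas over polynomial inequalities with rational coefficients. Every variable $x$ comes with a separate variable $x'$. Letters may denote tuples. A DAP has the form $\{x:F\}$ with $F$ a formula of real arithmetic. The logic adds box formulas $[\alpha]P$ and partial refinements $\alpha\le_x\beta$. We write $\alpha=_x\beta$ for refinement in both directions.

### 2.2 Semantics

A *state* gives a real value to every variable, primed or not. A *trace* of $\{x:F\}$ from a state $\omega$ is a map $\varphi$ from an interval $[0,T]$, $T\ge0$, to states such that:

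1. $\varphi(0)=\omega$, and $F$ holds throughout;
2. $x$ is a $C^1$ function of time whose derivative is $x'$;
3. all other variables are constant.

The formula $[\alpha]P$ holds in $\omega$ if all traces of $\alpha$ from $\omega$ end in $P$. The formula $\alpha\le_x\beta$ holds in $\omega$ if each trace of $\alpha$ from $\omega$ agrees on $x,x'$ with a trace of $\beta$ from $\omega$ of the same duration.

A hidden variable $z$ therefore provides two kinds of signal. If the constraint mentions only $z'$, the hidden signal merely has to be continuous, and we call it a *continuous ghost*. If it mentions only $z$, the signal has to be $C^1$, and we call it a *differentiable ghost*.

## 3 Path Lifting

Let $Q(a,y)$ and $G(a,y,u)$ be formulas of real arithmetic with parameters $a$, and let $Q_a=\{y: Q(a,y)\}$.

**Definition 1 (Lift).** A *curve* in $Q_a$ is a continuous map $\gamma$ from a compact interval to $Q_a$. A *lift* of $\gamma$ is a continuous function $u$ on that interval with $G(a,\gamma(t),u(t))$ for all $t$.

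**Example 1.** The equation $u^3-3u=y$ is solvable for every $y$. Yet the curve $y=t$ on $[-3,3]$ has no lift. A lift would be injective, hence monotone, and would pass through $[-2,2]$, where $u^3-3u$ is not monotone.

**Example 2.** On the quadrant $y_1,y_2\ge0$, consider the equation
$$y_1^2u_1+y_2^2u_2=y_1y_2$$
from [6]. For $y\neq0$ its solutions form a line that depends only on the direction of $y$, and any two of these lines meet. A semialgebraic curve reaches and leaves the origin finitely often, with limit directions. It has a lift, which passes through a common point of the two limit lines at each crossing. In contrast, a curve that sweeps the quadrant infinitely often while converging to the origin has no lift. The limit value would satisfy $u_1=0$, $u_2=0$ and $u_1+u_2=1$.

The following theorem is the main result.

**Theorem 1 (Elimination of curve quantifiers).** Let $Q(a,y)$, $G(a,y,u)$, $G_0(a,u)$ and $G_1(a,u)$ be formulas of real arithmetic.

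1. One can compute a quantifier-free formula $\Phi(a,y_0,y_1)$ that holds exactly when every curve $\gamma:[0,1]\to Q_a$ from $y_0$ to $y_1$ has a lift $u$ with $G_0(a,u(0))$ and $G_1(a,u(1))$.
2. For each $a$, if some curve in $Q_a$ has no lift, then some $C^1$ curve in $Q_a$ has no lift.

*Proof.* See Appendices A.1–A.5.

The proof records which connected components of the solution sets are joined by lifts of a curve. The possible records of short curves are computed outside an exceptional set, whose dimension is lowered step by step. A curve may return to this set along a Cantor set of times, so its excursions form a word indexed by a countable linear order. The key step, Lemma 5, lifts all but finitely many excursions close to a fixed continuous section. What remains is a decidable question about countable words.

**Definition 2 (Lifting formula).** $\mathrm{Lift}_{Q,G}(a,y_0,u_0)$ is the formula $\forall y_1\,\Phi$ obtained for $G_0\equiv(u=u_0)$ and $G_1\equiv\top$, with $u_0$ as a further parameter. It holds exactly when every curve in $Q_a$ starting at $y_0$ has a lift starting at $u_0$.

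**Corollary 1.** The following are decidable:

1. whether a continuous semialgebraic map, given by formulas of real arithmetic, lifts every path from every point above its start;
2. whether a $\forall\exists$ sentence in the language of rings holds in $C[0,1]$.

*Proof.* See Appendix A.5.

## 4 Axioms and Rules for Continuous Ghosts

This section turns the lifting formula into reasoning principles for dARL.

**Ghost Axiom.** Let $\theta$ be a tuple of polynomials, which may mention $x$ and $x'$. Let $z,z'$ not occur in $\{x:F\}$ or $\theta$, and let $a$ be disjoint from $x,x',z,z'$. The *continuous ghost* axiom is
$$
\mathrm{CG}\qquad \mathrm{Lift}_{Q,G}(a,\theta,z')\land[\{x:F\}]Q(a,\theta)\ \to\ \{x:F\}\le_x\{x,z:F\land G(a,\theta,z')\}.
$$
The host program $\{x:F\}$ is arbitrary, and $G$ may contain singular equations, inequalities and disjunctions. Since $G$ cannot mention $z$ itself, CG complements the linear differential ghosts of [9].

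**Theorem 2 (Soundness and optimality).** Axiom CG is sound. Moreover, fix $Q$ and $G$, and let $L(a,y,u)$ be any condition. If CG with $L$ in place of $\mathrm{Lift}_{Q,G}$ is valid for all host programs and all $\theta$, then $L$ implies $\mathrm{Lift}_{Q,G}$.

*Proof.* See Appendix A.6.

**Rate Refinement Axiom.** A *rate refinement* is a formula
$$\{x,v:F(a,x',v')\}\le_x\{x,z:G(a,x',z')\},$$
where all free variables of $F$ and $G$ are displayed and neither program changes $a$. Both sides may hide variables. Regard $G$ as a constraint on $y=(x',v')$ and $u=z'$. The axiom for such formulas is
$$
\mathrm{RR}\qquad \{x,v:F\}\le_x\{x,z:G\}\ \leftrightarrow\ \mathrm{Lift}_{F,G}(a,(x',v'),z').
$$

**Theorem 3 (Completeness for rate refinements).** Axiom RR is sound. Consider the formulas built from real arithmetic and rate refinements by connectives and real quantifiers. Their validity is decidable, and every valid one follows from RR and real arithmetic by first-order reasoning.

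*Proof.* See Appendix A.6.

**Elimination Rule.** The next rule replaces a hidden signal by an existential quantifier. Its premise is decidable.

**Corollary 2.** Under the side conditions of CG, the following rule is sound:
$$
\mathrm{dE}\quad\frac{G(a,y,u)\ \vdash\ \mathrm{Lift}_{\exists u\,G,\;G}(a,y,u)}{G(a,\theta,z')\ \vdash\ \{x:\exists u\,G(a,\theta,u)\}=_x\{x,z:G(a,\theta,z')\}}
$$

*Proof.* See Appendix A.6.

**Example 3.** Identify $\mathbb R^2$ with $\mathbb C$ and let $G$ be $u^2=y$. The Jacobian is singular at $0$, and no continuous function of $y$ solves the equation. Still, every curve lifts from every initial root: lift through the covering where $y\ne0$, and put $u=0$ elsewhere. So dE eliminates the hidden constraint $(z')^2=\theta$. For Examples 1 and 2 the premise of dE is false.

## 5 Differentiable Ghosts

This section shows that no such elimination exists when the constraint mentions $z$ instead of $z'$.

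**Theorem 4 (Undecidability).** From a two-counter machine $M$ one can compute a polynomial $P\in\mathbb Z[x,z]$, with six variables $x$, such that:

1. If $M$ does not halt, every $C^1$ curve $x:[0,T]\to\mathbb R^6$ admits a $C^1$ curve $z$ with $P(x,z)=0$. If $x(0)=0$, one can take $z(0)=z'(0)=0$.
2. If $M$ halts, some $C^1$ curve $x$ with $x(0)=x'(0)=0$ admits no Lipschitz curve $z$ with $P(x,z)=0$.

*Proof.* See Appendix A.7.

The reason is that a bounded derivative provides memory. Near a singularity, the visible curve can display an entire computation while a hidden variable has no time to move. The hidden variable must then point to a missing step of that computation.

**Corollary 3.** For $P\in\mathbb Z[x,z]$, it is decidable whether $P(x,z)=0$ has a continuous solution $z$ along every $C^1$ curve $x$. It is undecidable whether it has a $C^1$ solution along every such curve. No sound calculus with a recursively enumerable set of theorems proves all valid formulas of the form
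$$x=x'=0\land z=z'=0\ \to\ \{x:\top\}\le_x\{x,z:P(x,z)=0\}.$$

*Proof.* The first claim follows from Theorem 1. The others follow from Theorem 4, because non-halting is not recursively enumerable [12]. ∎

## 6 Related Work

*Refinement and ghosts.* Auxiliary variables are the classical route to complete refinement proofs [1]. Prebet and Platzer decide refinement for a fragment of hybrid programs with ordinary differential equations [16] and treat ghost refinements for them [17]. The algebraic ghosts in [8, 9] are witnessed by explicit terms. Theorem 1 instead decides the existence of witnesses that may depend on the whole trace.

*Lifting and selection.* Deciding whether *some* path exists in a semialgebraic set is the motion planning problem solved by Schwartz and Sharir [19]. Kollár studies path lifting for complex algebraic varieties [10], and Parusiński and Rainer study regular lifts from orbit spaces [14]. Fefferman and Kollár solve linear equations in continuous functions by iterated Glaeser refinement [6]. The sets $S(r,D)$ in Appendix A.3 adapt that idea from points to curves. We know of no earlier decision procedure for path lifting through general semialgebraic maps.

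*Continuous functions in logic.* Cherlin proved that the full theory of $C[0,1]$ is undecidable [5]. The closest positive result known to us is due to Scowcroft [20]. It decides a class of $\forall\exists$ sentences in Scott's model, whose elements are continuous functions on Baire space. That domain is totally disconnected, so the connectivity constraints of a time interval do not arise.

*Automata.* Factoring infinite behaviour into idempotent relations is Büchi's method [4], extended to general orders by Shelah [21]. Guessing an error in a displayed computation is the standard argument against universality of timed and register automata [2, 13]. Theorem 4 obtains the required registers from $C^1$ regularity alone.

## 7 Conclusion

For pointwise semialgebraic constraints along arbitrary curves, one derivative separates a decidable hiding problem from one with no complete effective calculus. This supports modelling algebraic variables as continuous signals. The results do not decide refinement for a particular host with state-dependent dynamics, where the premise of CG is sufficient but need not be necessary. We also give no complexity bound, and a practical version of the procedure is left for future work.

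## A Deferred Proofs

### A.1 Tools

We use the infinite Ramsey theorem and the following results. For the first four see [3, 7, 11].

- **Quantifier elimination.** Real arithmetic has effective quantifier elimination.
- **Triangulation.** A semialgebraic set is semialgebraically homeomorphic to a union of open simplices of a finite complex, compatibly with finitely many given semialgebraic subsets.
- **Hardt triviality.** Let $X\subseteq Y\times\mathbb R^m$ and finitely many subsets of $X$ be semialgebraic. Then $Y$ has a finite semialgebraic partition such that, over each piece $A$, a semialgebraic homeomorphism over $A$ turns $X$ and the subsets into products with $A$.
- **Dimension.** A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. If all fibres of a semialgebraic surjection have dimension $k$, then domain and image differ in dimension by $k$. We put $\dim\emptyset=-\infty$.
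- **Rabin's theorem** [18]. The monadic second-order theory of countable linear orders is decidable.

All sets depend on real parameters, which we suppress. Dimensions and closures are taken for fixed parameter values. *Definable* means described, uniformly in the parameters, by a formula computable from the input.

Triangulations and trivializations can be chosen definably. Indeed, Hardt's theorem splits the parameter space into finitely many pieces, on each of which the same finite complexes serve for all parameter values. Such data exist over the real algebraic numbers, and their correctness is a sentence of real arithmetic. So exhaustive search finds them. We treat the pieces separately without further mention.

A *box* is a product of bounded open intervals in $\mathbb R^m$. Through their endpoints, boxes form an open subset of $\mathbb R^{2m}$. *Almost all* boxes means all outside a semialgebraic set with empty interior. The boxes that satisfy finitely many such conditions still form a basis of the topology.

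**Lemma 1 (Generic boxes).**

1. Let $(E_B)$ be a definable family of sets of dimension $<d$, indexed by boxes. There is a definable set $E^*$ of dimension $<d$ such that each point outside $E^*$ lies outside $E_B$ for almost all $B$.
2. Let a definable set and finitely many definable families $(T_B)$ be given. The set has a finite definable partition with the following property. For each piece $W$, each $p\in W$ and almost all $B$, every $T_B$ that contains $p$ contains a neighbourhood of $p$ in $W$.

*Proof.* For (1), let $E^*$ consist of the points $p$ for which $\{B:p\in E_B\}$ has nonempty interior. Then
$$\dim E^*+2m\le\dim\{(p,B):p\in E_B\}<d+2m.$$

For (2), start with the whole set $W$. Let $E_B$ be the union, over the families, of $W\cap T_B\cap\overline{W\setminus T_B}$. Its dimension is less than $\dim W$. Take $W\setminus E^*$ as a piece and repeat with $E^*$. The dimension drops each time. ∎

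### A.2 Behaviours of Curves

A *bundle* is a definable set $X\subseteq Y\times\mathbb R^m$ over a definable set $Y\subseteq\mathbb R^n$. We write $X_y$ and $X|_A$ for its parts over a point and over a set. Closed subsets of the base are closed relative to $Y$.

A *frame* is a triangulation of $Y$ such that $X$ is trivial over each *cell*, that is, each image of an open simplex. A *sheet* over a cell $\sigma$ is a connected component of $X|_\sigma$. A *type* consists of two cells and a relation from the sheets over the first to the sheets over the second. There are finitely many types. They are composed and compared as relations whenever their cells match.

The *behaviour* $R(\gamma)$ of a curve is the type that relates $c$ to $c'$ if some lift starts in $c$ and ends in $c'$. The curve *has type* $r$ if $R(\gamma)\subseteq r$. A curve inside one cell has the identity as its behaviour.

**Gluing.** An interior time is *regular* if the curve stays in one cell near it. Regular times are dense: in any open interval, take a time at which the dimension of the cell is maximal.

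Suppose that $t$ is regular, and that a lift up to $t$ and a lift from $t$ lie in the same sheet at $t$. The components of a fibre are path connected. Using the trivialization, we can therefore glue the lifts by changing the second on an arbitrarily short interval. Consequently $R$ is multiplicative when a curve is cut at regular times.

**Small curves.** A curve is *soft* if it is $C^1$ with zero velocity at both ends. Its *size at* $s\in Y$ is the maximum of its duration, its speed and its distance from $s$. We say that there are *small curves at* $s$ with some property if soft curves of arbitrarily small size have that property.

**Joins.** If $\gamma$ ends and $\gamma'$ starts in the same cell, their *join* connects them by the image of a straight segment of the simplex. The join has type $R(\gamma)R(\gamma')$.

If both ends of the connecting arc tend to $s\in Y$, the whole arc does. Its length then tends to $0$, because the coordinates of arcs in a semialgebraic family have boundedly many monotone pieces. A semialgebraic arc of length $l$ is piecewise $C^1$ in arc length. It thus has a soft parametrization with duration $\sqrt l$ and speed at most $2\sqrt l$. Hence finite joins of small curves are small.

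Let $\mathrm{Loc}(y)$ be the set of types $r$ such that every neighbourhood of $y$ contains a curve of type $r$. By finiteness, all curves in some neighbourhood of $y$ have their behaviour in $\mathrm{Loc}(y)$.

**Proposition 1.** For $0\le d\le n+1$, the following statement $H_d$ holds. Every framed bundle has a definable closed set $Z\subseteq Y$ with $\dim Z<d$ such that $\mathrm{Loc}$ is definable on $Y\setminus Z$ and, for $y\notin Z$, every $r\in\mathrm{Loc}(y)$ is the type of small curves at $y$.

For $H_{n+1}$ take $Z=Y$. Until the end of Appendix A.4, we assume $H_{d+1}$ for all framed bundles and prove $H_d$.

### A.3 Excursions

Consider any framed bundle and a closed union of cells $Z$. For $s\in Z$, let $\mathrm{Av}(s)$ be the set of types of curves that avoid $Z$ and occur arbitrarily near $s$.

**Lemma 2.** Outside a definable subset of $Z$ of dimension $<d$, the set $\mathrm{Av}(s)$ is definable, and its members are types of small curves at $s$ that avoid $Z$.

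*Proof.* Let $L$ consist of the types that lie in $\mathrm{Loc}(y)$ for points $y\notin Z$ arbitrarily near $s$. A curve that avoids $Z$ and is sufficiently near $s$ can be cut at regular times into finitely many pieces with behaviours in $L$. Conversely, joins realize every product of members of $L$ arbitrarily near $s$. They avoid $Z$ because $Z$ is a union of cells. So $\mathrm{Av}(s)$ consists of the types that contain such a product, and it is computable from $L$.

Let $Z'$ be given by $H_{d+1}$. The set $Z\cap\overline{Z'\setminus Z}$ has dimension $<d$. Outside it, $L$ is definable and the joined curves can be chosen small. ∎

Let $r$ be a type and $D$ a set of pairs of sheets. An $(r,D)$-*blocker* for a box $O$ is a curve of type $r$ that avoids $Z$ and has no lift with values in $O$ whose pair of end sheets is in $D$. The box is *blocked at* $s$ if it has blockers arbitrarily near $s$. Smaller boxes are then blocked too. Put
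$$S(r,D)=\{(s,w)\in X|_Z:\ \text{no box containing } w \text{ is } (r,D)\text{-blocked at } s\}.$$
This set is closed in each fibre $X_s$. We write $S_r$ when $D$ contains all pairs.

A *class* of an idempotent type $f$ is a set $\kappa=\{c': c\,f\,c'\text{ and }c'f\,c\}$ with $c\,f\,c$. Put $S_{f,\kappa}=S(f,\kappa\times\kappa)$. For idempotents $e,f$, a sheet $c$ and $p\in X|_Z$, define:

- $(c,p)\in\mathrm{in}_f$ if $p\in S_{f,\kappa}$ and $c\,f\,c'$ for some class $\kappa$ of $f$ and some $c'\in\kappa$;
- $(p,c)\in\mathrm{out}_e$ if $p\in S_{e,\kappa}$ and $c'e\,c$ for some class $\kappa$ of $e$ and some $c'\in\kappa$.

For a box $B$, let
$$X^B=X\times\{0\}\ \cup\ (X\cap(Y\times B))\times\{1\}.$$
This is a bundle over $Y$ with the additional parameter $B$. We give it a frame that refines the frame of $X$. The behaviour of a curve in $X^B$ determines its behaviour in $X$, and also the end sheets of its lifts with values in $B$. Both dependencies are monotone.

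**Lemma 3.** There is a definable $E\subseteq Z$ of dimension $<d$ such that all sets $S(r,D)$ are definable over $Z\setminus E$. For $s\in Z\setminus E$, the complement of $S(r,D)$ in $X_s$ is covered by countably many boxes that have small blockers at $s$.

*Proof.* Whether $O$ is blocked at $s$ can be read off from $\mathrm{Av}(s)$ for $X^O$. By Lemma 2, this is definable for $s$ outside a set $E_O$ of dimension $<d$, and blockers can then be chosen small. Let $E=E^*$ as in Lemma 1. For $s\notin E$, the boxes $O$ with $s\notin E_O$ form a basis. So it suffices to use these boxes in the definition of $S(r,D)$. A countable subcover exists by the Lindelöf property. ∎

An $f$-*arrival* is a curve $g:[t_0,b]\to Y$ that meets $Z$ exactly at time $b$, together with regular *cut times* $t_1<t_2<\cdots\to b$ such that $R(g|_{[t_i,t_j]})=f$ for all $0\le i<j$. Then $f$ is idempotent. An $e$-*departure* is defined in the same way, with cut times decreasing to the initial time.

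**Lemma 4 (Convergent lifts).** If an $f$-arrival $g$ ends at $s$ and $(c,(s,w))\in\mathrm{in}_f$, then $g$ has a lift that starts in $c$ and ends at $w$. The symmetric statement holds for departures and $\mathrm{out}_e$.

*Proof.* Let $\kappa$ be the class in the definition of $\mathrm{in}_f$. Fix a box $O\ni w$ and a frame of $X\cap(Y\times O)$. Since $O$ is not blocked, there is an $i\ge1$ such that each $g|_{[t_i,t_j]}$, $j>i$, has a lift $v_j$ in $O$ that starts in $\kappa$.

Choose times $t_i<t'_1<t'_2<\cdots\to b$ that are regular for this frame. Choose infinite index sets $K_1\supseteq K_2\supseteq\cdots$ such that all $v_j$ with $j\in K_k$ are defined beyond $t'_k$ and lie in a common sheet at $t'_k$. Pick $j_k\in K_k$, and switch from $v_{j_k}$ to $v_{j_{k+1}}$ at $t'_k$ by gluing. The result is a lift on $[t_i,b)$ that starts in $\kappa$ and stays in $O$.

Do this for nested boxes $O_j$ shrinking to $w$, obtaining lifts $u_j$. Call $j,j'\ge k$ *$k$-linked* if $u_j$ and $u_{j'}$ share a sheet at regular times arbitrarily near $b$, both notions referring to the frame for $O_k$. If this frame has $N$ sheets, any $N+1$ indices contain a linked pair. By Ramsey's theorem, there are infinite sets $K'_1\supseteq K'_2\supseteq\cdots$ such that the members of $K'_k$ are at least $k$ and pairwise $k$-linked.

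Pick $j_k\in K'_k$. Switch from $u_{j_k}$ to $u_{j_{k+1}}$ inside $O_k$, at times increasing to $b$. The resulting lift converges to $w$. It starts at some $t_i$, $i\ge1$, in a sheet $c''\in\kappa$. Finally $(c,c'')\in f=R(g|_{[t_0,t_i]})$, so one more gluing completes the lift. ∎

An *excursion* is a curve of positive duration that meets $Z$ exactly at its two end times. Apply Ramsey's theorem to regular times tending to either end. This splits the excursion, at regular times, into an $e$-departure, a *middle* of behaviour $r$, and an $f$-arrival. Enlarging the middle by one piece on each side gives $erf=r$. We call $\lambda=(e,r,f)$ a *letter* of the excursion and define the composite relation
$$\rho_\lambda=\mathrm{out}_e\;r\;\mathrm{in}_f .$$
Lemma 4 and gluing give:

$(\ast)$ If $(p,p')\in\rho_\lambda$ lie over the ends of an excursion with letter $\lambda$, then the excursion has a lift from $p$ to $p'$.

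### A.4 The Induction Step

Take a framed bundle $X$ and the set $Z$ given by $H_{d+1}$. Refine the frame so that $Z$ is a union of cells. Behaviours for the finer frame determine those for the original frame, monotonically. So it suffices to prove the assertions of $H_d$ for the finer frame at the points of $Z$ outside a closed set of dimension $<d$.

**The new exceptional set.** Apply Lemma 3 to $X$ and to $X^B$, obtaining $E$ and $E_B$. Write $S^B$ for the sets $S$ of $X^B$. Apply Lemma 1(2) to $X|_Z$ and the families
$$T_B=\{p\in X|_{Z\setminus E_B}:(p,1)\in S^B_{\hat f,\kappa}\},$$
one for each idempotent $\hat f$ of $X^B$ and each of its classes $\kappa$. This gives a partition $\mathcal W$.

Next apply Hardt's theorem to $X|_Z$. Make it compatible with $\mathcal W$, with the sheets, and with the sets $S(r,D)$ over $Z\setminus E$, and let each base piece lie in one cell. Let $Z_0\subseteq Z$ be the closure of the union of:

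- $E$ and the exceptional set of Lemma 2 for $X$;
- the set $E^*$ of Lemma 1(1) for the family $(E_B)$;
- the sets $\overline A\setminus A$ for the base pieces $A$.

Then $Z_0$ is definable and $\dim Z_0<d$.

Fix $s\in Z\setminus Z_0$. Choose a neighbourhood $V$ of $s$ such that $V\cap Z$ misses $Z_0$ and lies in one base piece, and all curves in $V\setminus Z$ have their behaviour in $\mathrm{Av}(s)$.

The *colour* of a point over $V\cap Z$ is the collection of those sheets and sets $S(r,D)$ that contain it. The relations $\mathrm{in}_f$, $\mathrm{out}_e$ and $\rho_\lambda$ depend only on colours, and remain true when colours grow. The trivialization extends each $p\in X_s$ to a continuous *section* $p(\cdot)$ over $V\cap Z$. This section has constant colour and stays in one piece of $\mathcal W$.

**Lemma 5 (Lifts near a section).** Let $\ell_1,\ell_2,\dots$ be excursions in $V$ with the same letter $(e,r,f)$ that converge uniformly to a point $s^*\in V\cap Z$. Let $p\in X_s\cap S_r$ and $\varepsilon>0$. Then infinitely many $\ell_i$ have a lift of diameter $<\varepsilon$ that agrees with $p(\cdot)$ at both ends.

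*Proof.* Write $p^*=p(s^*)=(s^*,w)$, so that $p^*\in S_r$. Choose a box $B\ni w$ of diameter $<\varepsilon$ such that $s^*\notin E_B$ and the conclusion of Lemma 1(2) holds at $p^*$.

Move the cut times of each $\ell_i$ slightly, so that they become regular for $X^B$. This changes no behaviour in $X$. Ramsey's theorem, applied to these times, gives a letter for $X^B$ whose middle still has behaviour $r$ in $X$. Passing to a subsequence, this letter $\hat\lambda=(\hat e,\hat r,\hat f)$ does not depend on $i$.

Call a class $\kappa$ of $\hat e$ *bad* if $(p^*,1)\notin S^B_{\hat e,\kappa}$, and likewise for $\hat f$. For each bad class choose a blocked box around $(w,1)$. Choose a box $O$ with $w\in O\subseteq B$ such that $O\times\{1\}$ lies in all of them.

Let $k$ be a join of one curve of type $\hat e$ and one blocker for each bad class of $\hat e$. Define $k'$ in the same way for $\hat f$. Let $N$ be the number of sheets of $X^B$. Join $N$ copies of $k$, the middle of some $\ell_i$, and $N$ copies of $k'$. The result has type $\hat r$, and hence type $r$ in $X$. It can be chosen arbitrarily near $s^*$ and disjoint from $Z$. Since $p^*\in S_r$, it then has a lift in $O$. View this as a lift to $X^B$ with values in $O\times\{1\}$.

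Two of the $N+1$ sheets at the boundaries of the copies of $k$ coincide. At all junctions between these two boundaries, the lift therefore lies in a single class $\kappa$ of $\hat e$. This class is not bad, since otherwise we would have a forbidden lift of its blocker. In the same way we obtain a class $\kappa'$ of $\hat f$ that is not bad. The lift leads from $\kappa$ through $\hat e$, $\hat r$ and $\hat f$ to $\kappa'$.

Let $p_i^-$ and $p_i^+$ be the values of the section at the ends of $\ell_i$. They tend to $p^*$ within one piece of $\mathcal W$. By the choice of $B$, for large $i$ we have
$$(p_i^-,1)\in S^B_{\hat e,\kappa}\quad\text{and}\quad(p_i^+,1)\in S^B_{\hat f,\kappa'}.$$
So these two points are related by $\rho_{\hat\lambda}$. Now $(\ast)$ for $X^B$ gives a lift between them, and its values lie in $B\times\{1\}$. ∎

**Words.** A *letter at* $s$ is a triple $(e,r,f)$ of types in $\mathrm{Av}(s)$ with $e,f$ idempotent and $erf=r$. A *word* $\mathfrak w$ consists of:

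- a countable, possibly empty, linear order of *positions*, labelled by letters at $s$;
- an *entry*, which is $\{(c,p):p\in c\}$ or a composite $r\,\mathrm{in}_f$;
- an *exit*, which is $\{(p,c):p\in c\}$ or a composite $\mathrm{out}_e\,r$.

The types in the entry and the exit are also taken from $\mathrm{Av}(s)$.

A *run* from $c$ to $c'$ consists of points $p_0,\dots,p_k\in X_s$ and *jump positions* $i_1<\dots<i_k$ such that:

1. $(c,p_0)$ is in the entry, and $(p_k,c')$ is in the exit;
2. $(p_{j-1},p_j)\in\rho_\lambda$ for the letter $\lambda$ at $i_j$;
3. if any other position has letter $\lambda=(e,r,f)$ and is preceded by exactly $j$ jumps, then $p_j\in S_r$ and $(p_j,p_j)\in\rho_\lambda$.

Let $R(\mathfrak w)$ be the type formed by the pairs $(c,c')$ that have a run.

**Lemma 6 (From curves to words).** For every curve $\gamma$ in $V$ that meets $Z$, there is a word $\mathfrak w$ with $R(\mathfrak w)\subseteq R(\gamma)$.

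*Proof.* Let $C=\gamma^{-1}(Z)$. The positions are the excursions of $\gamma$ in temporal order, each labelled by one of its letters. If $\gamma$ starts in $Z$, take the membership entry. Otherwise, Ramsey's theorem splits the part up to $\min C$, at a regular time, into a curve of behaviour $r$ and an $f$-arrival. Then take $r\,\mathrm{in}_f$. Choose the exit symmetrically.

Suppose a run is given. At the times of $C$ that follow exactly $j$ jump excursions, lift $\gamma$ by the section $p_j(\cdot)$. This is continuous on $C$. Lemma 4 extends it over the initial and final parts, with the required end sheets. By $(\ast)$, it extends over each single excursion.

Enumerate the excursions, and let $\delta_i$ be the infimum of the diameters of the extensions over the $i$-th one. Suppose that $\delta_i\ge\varepsilon>0$ infinitely often. Infinitely many of these excursions are not jumps, have the same letter, and use the same section. Their time intervals are disjoint, so a subsequence shrinks to a time in $C$. This contradicts Lemma 5.

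Now choose extensions of diameter at most $\delta_i+2^{-i}$. Only finitely many of these diameters exceed any positive bound, so the resulting lift is continuous. ∎

**Lemma 7 (From words to curves).** For every word $\mathfrak w$, there are small curves at $s$ of type $R(\mathfrak w)$.

*Proof.* Fix the countable covers of Lemma 3. All pieces below are small curves given by Lemmas 2 and 3.

*Tests.* Let $f\in\mathrm{Av}(s)$ be idempotent. Join an infinite sequence of curves of type $f$. For each class $\kappa$ and each box in the cover for $S_{f,\kappa}$, let the sequence contain infinitely many blockers. If the sizes decrease fast enough, adding the end point $s$ gives a soft curve of arbitrarily small size. Call it an *arrival test*.

Consider a lift of the test from a sheet $c$ to a point $p$. Its sheets at the junctions form an $f$-chain, so they eventually stay in one class $\kappa$. If $p\notin S_{f,\kappa}$, the lift eventually stays in a box of the cover, which the blockers forbid. Hence $(c,p)\in\mathrm{in}_f$. *Departure tests* enforce $\mathrm{out}_e$ in the same way.

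For a letter $\lambda=(e,r,f)$, join a departure test, a middle of type $r$ and an arrival test. This gives a small loop at $s$. The ends of each of its lifts are related by $\rho_\lambda$.

*The curve.* Number the positions by distinct positive integers $i$, and put $l_i=2^{-i}\varepsilon$. Let $J_i$ be the open interval of length $l_i$ that starts at the sum of the $l_j$ over all earlier positions. The set
$$C=\Big[0,\sum_i l_i\Big]\setminus\bigcup_i J_i$$
is nonempty and compact, and has measure zero.

List all triples consisting of a letter $\lambda=(e,r,f)$, a box $O$ in the cover for $S_r$, and a rational open interval that contains infinitely many $J_i$ with label $\lambda$. Assign to each triple one such $J_i$ that has not been used before.

Let $\gamma=s$ on $C$. On $J_i$, run a loop for its letter, of size at most $l_i$ and slowed down to fill $J_i$. If $J_i$ is assigned to a triple, use a blocker for that triple's box as the middle. Realize an entry $r\,\mathrm{in}_f$ by prefixing the join of a curve of type $r$ and an arrival test. Treat the exit symmetrically. The speeds on the $J_i$ tend to zero, so $\gamma$ is soft. Its size is $O(\varepsilon)$.

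*Extracting a run.* Let $u$ be a lift of $\gamma$, and put $q(t)=(s,u(t))$ for $t\in C$. Say that a letter *accumulates* at $t$ if every neighbourhood of $t$ contains infinitely many $J_i$ with that label. If $(e,r,f)$ accumulates at $t$, then $q(t)\in S_r$. Otherwise $u$ would stay in a box of the cover on a rational interval around $t$, and this interval contains a blocker for that box.

The finitely many sets that define colours are closed in $X_s$. So each $t\in C$ lies in an open interval $N_t$ with two properties:

- the colour of $q(t)$ contains the colour of $q(t')$ for all $t'\in C\cap N_t$;
- the label of each $J_i\subseteq N_t$ accumulates at $t$.

Since $C$ is compact and nowhere dense, finitely many cuts outside $C$ split it into nonempty blocks $C_0<\dots<C_k$ with $C_j\subseteq N_{t_j}$ for some $t_j\in C$. Consecutive blocks are separated by a single interval $J_i$. Take these intervals as jumps, and put $p_j=q(t_j)$. Every other $J_i$ has both ends in one block $C_j$, so it lies in $N_{t_j}$. By monotonicity in colours, this is a run between the end sheets of $u$. ∎

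**Proof of Proposition 1.** By Lemmas 6 and 7,
$$\mathrm{Loc}(s)=\mathrm{Av}(s)\cup\{r:\ R(\mathfrak w)\subseteq r\text{ for some word }\mathfrak w\}.$$
All these types are types of small curves at $s$, by Lemmas 2 and 7.

The right side depends only on $\mathrm{Av}(s)$, the cell of $s$, and the set of colours that occur in $X_s$. These data are definable and take finitely many values. Fix a value, an entry and an exit. A run is then described by a finite set of positions and a labelling by colours, and finiteness is monadically expressible in linear orders. So the existence of a labelled order with $R(\mathfrak w)\subseteq r$ is the satisfiability of a monadic second-order sentence in countable linear orders. Rabin's theorem decides it, and the empty order is checked directly.

Thus $\mathrm{Loc}$ is definable on $Z\setminus Z_0$. On $Y\setminus Z$ we use $H_{d+1}$. This proves $H_d$ with the exceptional set $Z_0$. ∎

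### A.5 Path Lifting

**Proof of Theorem 1.** By $H_0$, the set $\bigcup_{y\in Y}\mathrm{Loc}(y)$ is definable for every framed bundle. Cutting at regular times and joining show that the types of curves are exactly those that contain a product of its members. Hence:

$(\ast\ast)$ The set of types of curves is definable, and each of them is the type of a soft curve.

Let $Y=Q_a$, and let $X$ be the bundle defined by $Q\land G$. A curve has no lift exactly when its behaviour is empty. So $(\ast\ast)$ proves part 2.

For part 1, we may assume $y_0,y_1\in Y$. Use the base
$$Y'=\{(0,y_0)\}\ \cup\ ((0,1)\times Y)\ \cup\ \{(1,y_1)\},$$
with first coordinate $\tau$. Let $X'$ have the same fibre over $(\tau,y)$ as $X$ has over $y$, restricted by $G_0$ at $\tau=0$ and by $G_1$ at $\tau=1$.

Call a curve from $(0,y_0)$ to $(1,y_1)$ *direct* if its times with $0<\tau<1$ form one interval. A direct curve lifts to $X'$ exactly when its $Y$-component on the closure of that interval has a lift satisfying $G_0$ and $G_1$. Every curve $\gamma$ in part 1 arises in this way, from $t\mapsto(t,\gamma(t))$.

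To recognize direct curves, put $h=\tau(1-\tau)$. Let $X''$ have the fibre $[0,1-h]\cup[1+h,2]$ where $h>0$, and the fibre $\{0,1,2\}$ where $h=0$. A direct curve has no lift from $0$ to $2$, since a lift cannot cross $1$ while $h>0$. Any other curve has at least two maximal intervals with $h>0$, and it has such a lift. Move from $0$ to $1$ during one of them, follow $1+h$, and move to $2$ during a later one.

Frame the disjoint union of $X'$ and $X''$ so that both end points are cells. The property in part 1 fails exactly when some curve between these cells has a type that contains neither a pair from $X'$ nor the pair $(0,2)$. This is definable by $(\ast\ast)$. ∎

**Proof of Corollary 1.** For (1), let $Q$ define the codomain, and let $G(y,u)$ say that $u$ maps to $y$. Decide $\forall y\,\forall u\,(G\to\mathrm{Lift}_{Q,G})$.

For (2), use sums of squares to write the sentence as
$$\forall y\,\exists u\ \bigvee_i\Big(p_i=0\land\bigwedge_j q_{ij}\ne0\Big).$$
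A continuous function $q$ is a nonzero ring element exactly when some continuous $v$, with $v(0)=0$ and $v(1)=1$, satisfies $v\in\{0,1\}\lor q\ne0$ pointwise. Apply Theorem 1 with further hidden variables $\iota$ and $v_{ij}$, these end conditions, and the constraint
$$\bigvee_i\Big(\iota=i\land p_i=0\land\bigwedge_j(v_{ij}\in\{0,1\}\lor q_{ij}\neq0)\Big).$$
Continuity makes $\iota$ constant. So the sentence is equivalent to $\forall y_0\,\forall y_1\,\Phi$. ∎

### A.6 Axioms and Rules

**Proof of Theorem 3.** Fix a state $\omega$. By integration, the traces of $\{x,v:F\}$ from $\omega$ correspond to the curves in $F_a$ that start at $\omega(x',v')$. Two traces from $\omega$ agree on $x,x'$ exactly when they agree on $x'$. So the matching traces of $\{x,z:G\}$ correspond to the lifts that start at $\omega(z')$. This proves RR.

Replacing each rate refinement by means of RR turns a formula of the fragment into a provably equivalent formula of real arithmetic. Decidability and completeness follow. ∎

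**Proof of Theorem 2.** Assume the premises of CG in $\omega$, and take a trace of $\{x:F\}$ from $\omega$. Its prefixes are traces too, so the values of $\theta$ form a curve in $Q_a$. This curve has a lift $u$ that starts at $\omega(z')$. Put $z'(t)=u(t)$ and $z(t)=\omega(z)+\int_0^tu$. Since $z,z'$ occur in neither $F$ nor $\theta$, this gives a matching trace.

For optimality, take $F\equiv Q(a,x')$ and $\theta\equiv x'$. The box premise is valid. By RR, the conclusion is equivalent to $\mathrm{Lift}_{Q,G}(a,x',z')$. Hence $L$ implies $\mathrm{Lift}_{Q,G}$. ∎

**Proof of Corollary 2.** From left to right, use CG with $Q\equiv\exists u\,G$ and $F\equiv Q(a,\theta)$. From right to left, freeze $z,z'$ along the trace. Their former values witness the existential quantifier. ∎

### A.7 Undecidability

This section proves Theorem 4. We use the maximum norm.

**The constraint.** Write the run of $M$ from empty counters as $c_0,c_1,\ldots\in\mathbb N^4$. The coordinates of $c_j$ are the instruction label, the two counters, and $j$.

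Define a partial map $\mathrm{next}$ on $\mathbb R^4$ as follows. It reads a non-halting label up to an error of $1/3$. It reads a counter as zero if it is at most $1/3$, and as positive if it is at least $2/3$. It then adds the vector that the instruction prescribes. Thus $\mathrm{next}$ is a translation on each of finitely many disjoint closed polyhedra, and it is undefined at halting configurations. For non-halting $c_j$,
$$\|\xi-c_j\|\le\tfrac13\quad\Longrightarrow\quad \mathrm{next}(\xi)=\xi+c_{j+1}-c_j .$$

The visible variables are $x=(s,h,k)\in\mathbb R\times\mathbb R\times\mathbb R^4$. The hidden ones are $(z_m,z_q,z_b)\in\mathbb R\times\mathbb R\times\mathbb R^4$. For $s>0$ put
$$p=\frac h{s^7},\quad \xi=\frac k{s^7},\quad m=\frac{z_m}{s^{10}},\quad q=\frac{z_q}{s^4},\quad b=\frac{z_b}{s^4},\quad \eta=\frac s{100}.$$
The constraint holds if $s\le0$, or if $s>0$ and all of the following hold:

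- **(C1)** If $h<-s$, then $m=0$. If $h>s$, then $m=1$.
- **(C2)** If $m\notin\{0,1\}$, $s<1$ and $\xi_4<1/s$, then $|p|\le2$, $q\ge2$, and either $b=c_0$ or $\mathrm{next}(\xi)$ is defined and $\|b-\mathrm{next}(\xi)\|\le\eta$.
- **(C3)** If $q>1$ and $|p|<1$, then $\|\xi-b\|\ge2\eta$.

Intuitively, $\xi$ is displayed while $|p|$ is small. To switch $m$, the hidden curve must name a configuration $b$ that is due but is not displayed.

After clearing denominators, the constraint is a positive Boolean combination of inequalities $g_i\ge0$ with integer polynomials $g_i$. Multiplying by $s$ where necessary, we may assume that every $g_i$ vanishes when $s=0$. Replace $g_i\ge0$ by $v_i^2=g_i^3$, with a new hidden variable $v_i$. Combine the equations into a single equation $P=0$ by products and sums of squares.

Every solution of $P=0$ satisfies the constraint. Conversely, a $C^1$ solution of the constraint extends by the $C^1$ functions $v_i=\max(g_i,0)^{3/2}$, and $v_i=v_i'=0$ wherever $s=0$. So it suffices to prove the theorem for the constraint.

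**If $M$ halts.** Let $c_N$ be the halting configuration. For a small constant value of $s$, a *round* has three phases.

1. With $\xi=c_0$, move $h$ from $-2s$ to $-3s^7$.
2. For each $j<N$, move $p$ from $-3$ to $0$ and back while $\xi=c_j$, and then move $\xi$ straight to $c_{j+1}$. Finally move $p$ from $-3$ to $3$ while $\xi=c_N$.
3. Move $h$ on to $2s$.

Run phase 2 in time $s^6$, which needs speed $O(s)$. Run the other phases in time $\sqrt s$, with speed $O(\sqrt s)$. Use one round for each sufficiently small $s=2^{-i}$. Connect consecutive rounds by segments, again with time and speed $O(\sqrt s)$. Let all pieces be soft, and let the rounds accumulate at time $0$. This gives a $C^1$ curve with $x(0)=x'(0)=0$.

Suppose it has a hidden solution with Lipschitz constant $\Lambda$. Take a round with $s<1/(N+1)$ and $\Lambda s^2<\eta$. By (C1), we have $m\notin\{0,1\}$ at some time in this round. By (C2), this time lies in phase 2, and there $q\ge2$ and $\|b-c_j\|\le\eta$ for some $j\le N$.

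During phase 2, the values of $b$ and $q$ change by at most $\Lambda s^6/s^4<\eta$. So (C3) fails at the time when $p=0$ and $\xi=c_j$.

**If $M$ does not halt.** Let $x$ be a $C^1$ curve, and let $\Lambda\ge1$ bound $\|x\|$ and $\|x'\|$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $M$.

Let $\Omega$ be the set of times with $s>0$. Let $A_0,A_1\subseteq\Omega$ be given by $h\le-s$ and $h\ge s$, respectively. A *passage* is an open interval with closure in $\Omega$ that avoids $A_0\cup A_1$ and has one end in each of the two sets. Passages are disjoint and locally finite in $\Omega$. After removing them, no component of $\Omega$ meets both $A_0$ and $A_1$.

Outside the passages, put $b=q=0$, and let $m\in\{0,1\}$ be locally constant with $m=i$ on $A_i$. This ensures (C1). It remains to switch $m$ once in each passage.

In a passage, choose $t_0$ with $h(t_0)=0$, and let $s_0=s(t_0)$. The interval $I$ of radius $s_0/(4\Lambda)$ around $t_0$ lies in the passage, because there
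$$|h|\le\tfrac14s_0,\qquad \tfrac34s_0\le s\le\tfrac54s_0.$$
If $s_0\ge2$, switch $m$ during $I$ and keep $b=q=0$. Otherwise put
$$N=\lceil 4/(3s_0)\rceil+1,\qquad \delta=s_0^2/(48\Lambda).$$
Then $(N+3)\delta\le s_0/(4\Lambda)$ and $(N+1)s_0<10$. On $I$ we have $s_0/200\le\eta\le s_0/80$.

Start with $b_0=c_0$. Given $t_j$ and $b_j$ with $j\le N$, look for a time $t$ with
$$|t-t_j|\le\delta,\qquad |p(t)|<1,\qquad \|\xi(t)-b_j\|<2\eta(t).$$
If there is none, stop at $j$. Otherwise put $t_{j+1}=t$ and $b_{j+1}=\mathrm{next}(\xi(t))$. Stop at $N+1$ at the latest. The construction is well defined, because by induction
$$\|b_{j+1}-c_{j+1}\|=\|\xi(t_{j+1})-c_j\|\le (j+1)s_0/40<\tfrac14 .$$

Let $j$ be the stopping index. On $I$, the derivatives of $p$ and $\xi$ are $O(s_0^{-8})$. So there is an interval $I'$ around $t_j$ on which $p$ and $\xi$ stay within $s_0/200$ of their values at $t_j$. Its radius can be taken to be a fixed constant times $s_0^9$, and at most $\delta/2$. Switch $m$ during $I'$, and choose $b$ and $q$ as follows.

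- *Case $j=N+1$.* On $I'$ we have $\xi_4\ge N-1\ge1/s$. Keep $b=q=0$. Then (C2) and (C3) hold.
- *Case $j\le N$.* Use $C^1$ bump functions. Let $b=b_j$ within distance $\delta$ of $t_j$, and $b=0$ beyond distance $2\delta$. Let $q=2$ within distance $\delta/2$, and $q=0$ beyond distance $\delta$. Condition (C3) holds because the search stopped. For (C2), note that $|p|\le2$ on $I'$. If $j=0$, then $b=c_0$. If $j>0$, then $\|\xi-c_{j-1}\|\le1/3$ on $I'$, so $\|b-\mathrm{next}(\xi)\|=\|\xi(t_j)-\xi\|\le\eta$.

All changes take place inside $I$, so the hidden curve is $C^1$ on $\Omega$. Since $\|b_j\|=O(1/s_0)$, we have
$$b,q=O(s^{-1}),\qquad b',q'=O(s^{-3}),\qquad m=O(1),\qquad m'=O(s^{-9}).$$
Hence $z=(s^{10}m,\,s^4q,\,s^4b)$ satisfies $z=O(s^2)$ and $z'=O(s)$ on $\Omega$.

Put $z=0$ outside $\Omega$. Since $s$ is Lipschitz, these bounds show that $z$ is $C^1$ on the whole interval, with $z=z'=0$ wherever $s\le0$. In particular, $z(0)=z'(0)=0$ if $x(0)=0$. ∎
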